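\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\mathop{\rm sign}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\vw}{\mathbf{w}}

\begin{document}
\title{Superexponential cycles of a slightly diluted perceptron\\
that learns the opposite of its output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perceptron trained by the Hebb rule to contradict itself generates a bit
sequence that ends in a cycle. We prove that, after a suitable vanishing
fraction of its $N$ synapses is removed, suitable initial conditions lead to
cycles longer than any exponential in $N$. All remaining synapses learn at the
same rate, and the weights stay below their typical norm. Removing an
arbitrarily small fixed fraction gives exponentially many cycles of length
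$N^{\Theta(N)}$, the largest order possible at this norm. Predicting a distant
bit is PSPACE-complete even if at most $N^\delta$ synapses are missing. For the
fully connected perceptron, with $N$ a large odd prime power, we construct
cycles of the smallest possible length $2N+2$.
\end{abstract}

\maketitle

A deterministic predictor fails at every step if it is fed the negation of its
own forecasts. Zhu and Kinzel \cite{ZK} applied this idea to a perceptron with
Hebbian learning. Metzler, Kinzel, Ein-Dor and Kanter \cite{MKEK} studied the
resulting machine under the name Confused Bit Generator (CBG). With $N$ inputs,
their simulations gave a mean cycle length of about $2.2^N$, whereas a
perceptron with fixed weights typically has short cycles \cite{EKKK}. They
concluded that learning makes the sequence more complex, and suggested that the
number of cycles is exponential too.

Little of this picture has been proved. The weights are bounded \cite{BL,CDE},
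so every orbit is eventually periodic, and the known lower bound on the period
is linear in $N$ \cite{MKEK,Thesis}. Exponential periods have been established
for a predictor that uses a table of $2^N$ entries \cite{Anti}. A single neuron
with {\em fixed} weights can be programmed to imitate a network \cite{CTT}, and
we borrow the idea of interleaving the signals of a network in one sequence. In
the CBG, however, learning wears down any weight that decides the output. A
program stored in the weights therefore tends to erase itself.

In Section \ref{diluted} we overcome this for a CBG from which a few synapses
have been removed. Its program survives forever, and other weights serve as its
memory. Section \ref{full} treats the shortest cycles of the fully connected
CBG. All our orbits start from specially chosen states. We do not prove the
numerical law for random initial conditions, and the long cycles do require the
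dilution.

\section{The Diluted Confused Bit Generator}
\label{diluted}

Let $A\subseteq\{1,\dots,N\}$ be the set of synapses that are present. The
others have weight and learning rate zero, a possibility already used in
Ref.~\cite{MKEK}. Those in $A$ share one learning rate $\eta$. Measuring weights
in units of $\eta/N$, the dynamics is
\begin{equation}
h_t=\sum_{j\in A}w_j^tS_{t-j},\qquad S_t=-\sgn h_t,\qquad
w_j^{t+1}=w_j^t+S_tS_{t-j}\quad(j\in A).
\label{cbg}
\end{equation}
We put $\sgn 0=1$, although no ties will occur on our orbits. In these units
the norm observed in Ref.~\cite{MKEK} is $|\vw|\approx0.566N$.

\subsection{Cycles and state space}

The weights move on a translate of $\mathbb Z^A$. For fixed $K$, a ball of
radius $KN$ in $N$ dimensions has volume
\begin{equation}
\frac{(KN)^N\pi^{N/2}}{\Gamma(N/2+1)}=N^{N/2}e^{O(N)} .
\label{volume}
\end{equation}
The same expression bounds the number of lattice points in the ball, and hence
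the length of any cycle inside it. In Ref.~\cite{MKEK} this count was evaluated
as a pure exponential, giving about $10.9^N$ states. The factor $N^{N/2}$ cannot
be dropped, as the main result shows.

\begin{theorem}
\label{long}
There are constants $c,C>0$ with the following property. Let
$C\sqrt N\le r\le N$. Then one can remove at most $r$ synapses so that the CBG
has at least $2^{cr}$ cycles, each of length at least $N^{cr}$, whose outputs are
not shifts of one another. On these cycles $|\vw|\le N/2$, and sufficiently small
changes of the weights do not change the output. For every $r\ge C$ the same
conclusion also holds for infinitely many $N$.
\end{theorem}

With $r=N/\sqrt{\log N}$ the removed fraction tends to zero, while the cycles
outgrow every exponential. No generator with $N$ inputs and fixed weights can do
this, since it has only $2^N$ states. With $r=\varepsilon N$ the length is
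$N^{\Theta(N)}$, which by Eq.~(\ref{volume}) is optimal up to the constant in the
exponent.

The construction also gives a precise sense in which the sequence is
unpredictable.

\begin{theorem}
\label{pspace}
Fix $\delta>0$. The following problem is PSPACE-complete: given a CBG with at
most $N^\delta$ synapses removed, its initial bits, rational initial weights, and
a time $t$ in binary, decide whether $S_t=1$. It remains PSPACE-hard for orbits
with $|\vw|\le N/2$ at all times.
\end{theorem}

Both theorems follow from the simulation of a simple kind of machine.

\subsection{Counter machines}

A machine has finitely many states and one head. The head moves on cells
$m=1,\dots,P-1$, which hold integers $u_m$. Let $B$ be a large integer. Each
state carries one of the following instructions, which acts on the cell under
the head and returns an answer $0$ or $1$.
\begin{itemize}
\item $\inc$ adds $1$ to $u_m$ and answers $1$.
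\item $\dec_\theta$, with $\theta=0$ or $\theta=-B$, either subtracts $1$ and
answers $1$, or does nothing and answers $0$. The first must happen if
$u_m\ge\theta+B/4$, the second if $u_m\le\theta-B/4$. In between, both are
allowed.
\item ``first'' and ``last'' answer whether $m=1$ or $m=P-1$, respectively.
\end{itemize}
The state and the answer determine the next state and a move
$\mu\in\{-1,0,1\}$. The machine starts at $m=1$ in a state $s_0$ with instruction
``first''. We call an initial tape {\em admissible} if, on every run, the head
stays on the tape and
\begin{equation}
|u_m|\le2B,\qquad \Big|\sum_m u_m\Big|\le1 .
\label{admissible}
\end{equation}

\begin{proposition}
\label{sim}
For every machine there are constants $R$ and $n_0$ with the following property.
Let $n\ge n_0$, let $Q\ge n_0$ be a prime with $Q\equiv1\pmod{2R}$, and put
\begin{equation}
k=Q+1,\quad L=kR,\quad N=2Ln,\quad B=\lceil Ln^{1/4}\rceil,\quad n-5\le P\le n-2 .
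\label{param}
\end{equation}
There is a set $A$, omitting only multiples of $k$, such that for every
admissible tape some orbit of (\ref{cbg}) encodes a run of the machine, in the
form (\ref{output}) below, and obeys $|\vw|\le N/2$. Its initial state is rational
and computable in time polynomial in $N$. Sufficiently small changes of the
initial weights do not change its output.
\end{proposition}

At most $N/k=2Rn$ synapses are thus removed. The proof occupies the next three
subsections. Constants in $O(\cdot)$ may depend on the machine and on $R$, but
never on $n$ or $Q$.

\subsection{Gates that leave no trace}
\label{gates}

We first turn the machine into a fixed network of Boolean gates, which works in
rounds $\tau=0,1,\dots$. The instructions $\pi\in\{\inc,\dec_0,\dec_{-B}\}$ are
called ports. The gates are
\begin{align}
T(\tau)&=X_{\inc}(\tau-P), &
H_s(\tau)&=\bigvee_{(s',a)\to(s,\mu)}G_{s',a}(\tau-P-\mu),\nonumber\\
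X_\pi(\tau)&=T(\tau), &
Y_\pi(\tau)&=\bigvee_{s\text{ with instruction }\pi}H_s(\tau),\label{network}\\
G_{s,1}(\tau)&=H_s(\tau)\wedge a_s(\tau), &
G_{s,0}(\tau)&=H_s(\tau)\wedge\neg a_s(\tau),\nonumber
\end{align}
and one gate $Z_\pi$ for each port. We have $Z_\pi(\tau)=0$ if $Y_\pi(\tau)=0$.
Otherwise $Z_\pi(\tau)$ is the answer to the instruction $\pi$; in particular
$Z_{\inc}=Y_{\inc}$. The signal $a_s(\tau)$ is $Z_\pi(\tau)$, $T(\tau-1)$ or
$T(\tau-P+1)$, according as the instruction of $s$ is $\pi$, ``first'' or
``last''.

All gates are $0$ for $\tau<0$, and we impose $T(0)=H_{s_0}(1)=1$. The clock $T$
then fires at the multiples of $P$. If the machine makes its $\nu$th step in
state $s$ at cell $m$, then $H_s$ fires in round $\nu P+m$. A firing of a gate is
called a pulse. There are $O(1)$ pulses in any $n+2$ consecutive rounds.

We make two additions. First, every input is routed through its own relay gate,
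which copies it and supplies the delay. Second, every gate $g$, including the
relays, gets a {\em twin} $g'$, which copies it without delay and feeds nothing.
A direct connection between two gates is called a link. Identify $X_\pi$ with
$Z_\pi$ for each $\pi$. The links then form a simple bipartite graph
$\mathcal G$, since we have subdivided a loopless multigraph and attached leaves.

Let $z$ be the value of a gate and $x$ the value arriving on one of its links.
The essential property is that one of the identities
\begin{equation}
zx=x,\qquad zx=z,\qquad zx=0
\label{linear}
\end{equation}
holds on that link in all rounds. The first holds for copies and OR gates, even
at the two imposed pulses. The second holds for unnegated inputs of AND gates
and for the inputs of the two $\dec$ gates. The third holds for negated inputs.

Next, each gate gets an even integer position, which we also denote by $g$. We
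require that links without delay run from smaller to larger positions, that
each twin is the next gate after its original, and that
$Z_\pi-X_\pi=\rho$ for all three ports. The free parameters are $\rho$ and one
coordinate $y_v$ for each vertex of $\mathcal G$. The order conditions define a
nonempty open cone: take the layers $(T,H),X,Y,Z,G$, each preceded by its relays,
and space the $X$ and $Z$ layers alike.

The {\em offset} of a link $p\to i$ is $\sigma=i-p$; we count $\rho$ as an offset
too. By avoiding finitely many hyperplanes we ensure that the numbers $g$ and
$g\pm\sigma$ coincide only when they do so formally. Each link is then the only
pair of gates with its offset, and the ports are the only pairs with offset
$\rho$. After a translation, all these numbers lie in an interval $[0,W)$.

We need signs $b_0,\dots,b_{W-1}$ such that
\begin{align}
b_{X_\pi}b_{Z_\pi}&=+1\ \text{ for }\pi=\inc,\qquad -1\ \text{ otherwise},\label{b1}\\
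b_{g'}b_{g'\pm\rho}&=-b_gb_{g\pm\rho}\quad\text{for each gate $g$ with twin $g'$},\label{b2}\\
b_{g+\sigma}&=\kappa\,b_{g-\sigma}\quad\text{for each gate $g$ and each link $p\to i$, with }\sigma=i-p.
\label{b3}
\end{align}
Here $\kappa=+1$ if $g=i$ and the link has type $zx=z$, or if $g=p$ and it has
type $zx=x$. In all other cases $\kappa=-1$.

Eq.~(\ref{b1}) is imposed directly, and (\ref{b2}) defines $b_{g'\pm\rho}$. Each
equation (\ref{b3}) relates the positions $g+i-p$ and $g+p-i$. We claim that one
of them occurs in no other equation. If $g$ is the same vertex of $\mathcal G$ as
an end of the link, say $i$, then $g+i-p$ is $2y_i-y_p$ plus a multiple of
$\rho$. This expression determines the link and $g$. Otherwise, as $\mathcal G$
has no triangle, $g$ is not adjacent to some end of the link, say $p$. Then
$g+i-p$ is $y_g+y_i-y_p$ plus a multiple of $\rho$, which again determines the
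link and $g$. Neither expression can occur in (\ref{b1}) or (\ref{b2}). Assigning
these private positions last solves the system.

Finally, extend $b$ to a de Bruijn sequence of order $W$, that is, a sequence of
period $2^W$ in which every word of length $W$ occurs once per period. Over a
period,
\begin{equation}
\sum_i b_ib_{i-\sigma}=0\qquad(0<|\sigma|<W).
\label{debruijn}
\end{equation}

Write $z_g(\tau)$ for the value of gate $g$, put $z_i=0$ if $i$ is not a gate,
and let $b_i(\tau)=b_i(1-2z_i(\tau))$. For a link $p\to i$ with offset $\sigma$
and delay $m$ we obtain
\begin{equation}
\sum_{v}\big[b_v(\tau)b_{v-\sigma}(\tau-m)-b_vb_{v-\sigma}\big]
=\sum_g\pm2\big[z_g(\tau)-z_g(\tau-m)\big],
\label{notrace}
\end{equation}
with signs independent of $\tau$. Indeed, a gate $g\ne p,i$ contributes
$-2b_g[b_{g-\sigma}z_g(\tau)+b_{g+\sigma}z_g(\tau-m)]$, which has this form by
(\ref{b3}). The link itself contributes $b_ib_p(4zx-2z-2x)$, with $z=z_i(\tau)$
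and $x=z_p(\tau-m)$. By (\ref{linear}) this equals
$2b_ib_p(\kappa_iz+\kappa_px)$, where $\kappa_i,\kappa_p$ are the signs in
(\ref{b3}) for $g=i,p$. The two remaining terms are
$-2b_ib_p\kappa_iz_i(\tau-m)$ and $-2b_ib_p\kappa_pz_p(\tau)$, which proves
(\ref{notrace}).

The right side of (\ref{notrace}) telescopes in $\tau$. This is why learning will
not erase the program.

\subsection{The carrier sequence}
\label{carrier}

The gate signals will be written into the gaps of a periodic carrier. For an odd
prime power $q$, let $\alpha$ generate $\F_{q^2}^*$, and put
$\lambda(x)=(x-x^q)/(\alpha-\alpha^q)$. This is an $\F_q$-linear form with kernel
$\F_q$. For $(q+1)\nmid t$ define $e_t$ modulo $q-1$ by
$\lambda(\alpha^t)=\alpha^{(q+1)e_t}$. Then $e_{t+q+1}=e_t+1$. A function of $e_t$
is taken to be $0$ where $e_t$ is undefined.

If $(q+1)\nmid j$, the map $x\mapsto(\lambda(x),\lambda(\alpha^{-j}x))$ is a
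bijection onto $\F_q^2$. Hence, for functions $F_1,F_2$ on $\mathbb Z/(q-1)$,
\begin{equation}
\sum_{t\bmod q^2-1}F_1(e_t)F_2(e_{t-j})=0
\qquad\text{if }\sum F_1=0\text{ and }(q+1)\nmid j .
\label{pair}
\end{equation}
In particular $c_t=(-1)^{e_t}$ has $c_{t+q+1}=-c_t$ and zero autocorrelation at
all such lags. It is the negacyclic conference sequence \cite{DGS}. From
$\lambda(\alpha^{-t})=-\alpha^{-(q+1)t}\lambda(\alpha^t)$ we get
\begin{equation}
c_{-t}=(-1)^{t+(q-1)/2}c_t .
\label{mirror}
\end{equation}

We shall use the completion method of P\'olya and Vinogradov. If all discrete
Fourier sums of a sequence of period $\ell$ have modulus at most $V$, then its sum
over at most $\ell$ consecutive terms is at most an absolute constant times
$V\log\ell$. The same holds after multiplication by $\zeta^t$ with $\zeta^\ell=1$.
For $V^2$ one may take the sum of the absolute values of the periodic
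autocorrelations.

Take a large prime $q\equiv-1\pmod{2^W}$, and put $R=q+1$. Let $f$ be the
sequence $c$ with its zeros replaced by $f(mR)=(-1)^m$. By (\ref{mirror}), its
autocorrelation $\Gamma_\sigma=\sum_{e\bmod R}f(e)f(e-\sigma)$ obeys
\begin{equation}
\Gamma_0=R,\qquad\Gamma_{\sigma+R}=-\Gamma_\sigma,\qquad
\Gamma_\sigma=\begin{cases}0,&\sigma\text{ even},\\2c_\sigma,&\sigma\text{ odd}\end{cases}
\quad(0<\sigma<R).
\label{Gamma}
\end{equation}
The $R\times R$ matrix $(\Gamma_{i-i'})$ is invertible, since it equals
$(U+I)(U+I)^{\mathsf T}$ with $UU^{\mathsf T}=qI$. Expanding $b$ in its $2^W$ Fourier
modes and applying completion to $c$, we can fix $R$ so large that
\begin{equation}
\Big|\sum_{\sigma=1}^{R-1}b_{i-\sigma}\Gamma_\sigma\Big|\le\frac R{10}
\quad\text{for all }i,\qquad R\ge80\times(\text{number of gates}).
\label{chooseR}
\end{equation}

From now on $e_t$ refers to the prime $Q$ of Proposition \ref{sim}. Following the
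composition method of Gordon, Mills and Welch \cite{GMW}, the carrier is
$E_t=f(e_t)$. It satisfies $E_{t+L}=-E_t$ and vanishes exactly at the multiples
of $k$, which we call holes. By (\ref{pair}), its autocorrelation
$C_j=\sum_{t\bmod L}E_tE_{t-j}$ is
\begin{equation}
C_j=0\quad(k\nmid j),\qquad C_{k\sigma}=Q\,\Gamma_\sigma .
\label{C}
\end{equation}
Eq.~(\ref{pair}) also applies to $\zeta^{e_t}$ with $\zeta^R=1\ne\zeta$. By
completion, any bounded function $F$ of period $R$ and mean $\bar F$ therefore
obeys
\begin{equation}
\sum_{t\in I}F(e_t)=|I|\bar F+O(\sqrt Q\log Q)
\label{equi}
\end{equation}
on intervals $I$ of length at most $L$.

Round $\tau$ occupies the times $2L\tau\le t<2L(\tau+1)$. The intended output is
\begin{equation}
S_t=E_t\quad(k\nmid t),\qquad
S_{2L\tau+ki}=S_{2L\tau+L+ki}=b_i(\tau)\quad(0\le i<R).
\label{output}
\end{equation}
We call $2L\tau+ki$ the {\em decision} time and $2L\tau+L+ki$ the {\em echo} time of
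position $i$. Without pulses, the output is $\bar S=E+\epsilon$, where
$\epsilon_{ki}=b_i$ and $\epsilon_t=0$ off the holes. Note that $\epsilon$ has
period $L$.

\subsection{Dynamics of the weights}
\label{dynamics}

The set $A$ consists of three kinds of lags:
\begin{itemize}
\item the set $A_0$ of all $j\le N$ with $k\nmid j$;
\item a link lag $2Lm+k\sigma$ for each link of delay $m$ and offset $\sigma$;
\item the memory lags $j_m=2Lm+k\rho$, for $1\le m\le P-1$.
\end{itemize}
They are distinct and lie in $[1,N]$, because no delay exceeds $P+1\le n-1$. Put
\[
M=nQR,\qquad \Lambda=100(B+n).
\]
We write $o(M)$ for terms whose ratio to $M$ tends to zero as
$\min(n,Q)\to\infty$. Both $\Lambda$ and $n\sqrt Q\log Q$ are $o(M)$.

{\em Reference weights.} We first construct periodic weights $\bar w^t_j$ that
obey the Hebb rule along $\bar S$. For $j\in A_0$ let
$\bar w_j^t=\omega_j^t+\xi_j^t+\beta_j$, where
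\begin{equation}
\omega_j^t=\sum_{d=1}^L\Big(\frac12-\frac dL\Big)E_{t-d}E_{t-d-j},\qquad
\xi_j^t=\frac12\sum_{s=t-L}^{t-1}(\epsilon_sE_{s-j}+E_s\epsilon_{s-j}),
\label{omega}
\end{equation}
and $\beta_j=\sum_{i=0}^{R-1}\gamma_iE_{ki-j}$ with coefficients $\gamma_i$ to be
chosen. Since $C_j=0$, the increment of $\omega_j^t$ is $E_tE_{t-j}$. The summand
of $\xi$ changes sign under $s\to s+L$, so the increment of $\xi_j^t$ is
$\epsilon_tE_{t-j}+E_t\epsilon_{t-j}$. Together they give $\bar S_t\bar S_{t-j}$.

For link and memory lags let
\begin{equation}
\bar w_j^t=J_j+\sum_{0\le s<t}\bar S_s\bar S_{s-j}.
\label{lanew}
\end{equation}
For memory lags $J_j=0$. For a link $p\to i$ we take $J_j=-b_ib_p\Lambda$, with the
opposite sign if the input is negated. All offsets are even, so by
(\ref{debruijn}), (\ref{Gamma}) and (\ref{C}) the sum in (\ref{lanew}) has period
$L$. By (\ref{equi}) it is $O(\sqrt Q\log Q)$. These lags therefore contribute
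$o(M)$ to the reference field $\bar h_t=\sum_{j\in A}\bar w_j^t\bar S_{t-j}$.

{\em Reference fields.} A function of $j$ that changes sign under $j\to j+L$ has
sum zero over $A_0$. If $s$ is a hole, then $E_{s-j}=0$ for $k\mid j$, and so
\begin{equation}
\sum_{j\in A_0}E_{s-j}\bar S_{t-j}=2n\,C_{t-s}\qquad\text{for all }t .
\label{kernel}
\end{equation}

Suppose that $t$ is not a hole. By (\ref{kernel}), $\beta$ and the first half of
$\xi$ contribute nothing to $\bar h_t$. The second half of $\xi$ is $O(1)$ and has
period $L$ in $j$. It contributes only through $\epsilon_{t-j}$, which gives $O(n)$.
Likewise $\omega$ contributes only through $E_{t-j}$, which gives
\begin{equation}
2nQ\sum_{\sigma=1}^R\Big(\frac12-\frac\sigma R\Big)f(e_t-\sigma)\Gamma_\sigma
-2n\sum_{d=1}^L\Big(\frac12-\frac dL\Big)f(e_{t-d})\Gamma_{e_t-e_{t-d}} .
\label{carrierfield}
\end{equation}
The second term corrects for the multiples of $k$ that are absent from $A_0$. It
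is $o(M)$, by (\ref{equi}) and partial summation. In the first term, $\sigma=R$
gives $-ME_t$. The other values of $\sigma$ give at most
$4nQ\sum_{\sigma\ \rm odd}|1/2-\sigma/R|=M/2$. Thus
\begin{equation}
-E_t\bar h_t\ge M/2-o(M)\qquad(k\nmid t).
\label{margin}
\end{equation}

Now let $t$ be a hole of position $i$. Then $\omega$ contributes nothing, because
$E_{t-d}C_d=0$ for all $d$. By (\ref{kernel}) and (\ref{chooseR}), $\xi$ contributes
$nQ\sum_{\sigma=1}^Rb_{i-\sigma}\Gamma_\sigma$, which is within $M/10$ of $-Mb_i$.
The vector $\beta$ adds $2nQ\sum_{i'}\Gamma_{i-i'}\gamma_{i'}$ at the decision
time, and the negative of this at the echo time. These $R$ numbers can be
prescribed freely.

We prescribe zero if $i$ is not a gate. For a gate $g$ we arrange that, at its
decision time,
\begin{equation}
b_g\bar h_t=\begin{cases}-3\Lambda,&g=G_{s,1},\\
-2\Lambda-16\theta,&g=Z_{\dec_\theta},\\
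-\Lambda,&\text{otherwise}.\end{cases}
\label{bias}
\end{equation}
At its echo time, $b_g\bar h_t$ is then within $M/5+o(M)$ of $-2M$. The prescribed
numbers are $O(M)$, so $\gamma_i$ and $\beta_j$ are $O(1)$.

{\em The actual orbit.} Let $S_t=\bar S_t$ for $t<0$. Let $\vw^0$ equal the
reference weights, with $8u_m$ added at lag $j_m$. Impose (\ref{output}) in rounds
$0$ and $1$, while applying the Hebb rule. The state reached at $t=4L$ is our
initial state.

We show by induction that (\ref{output}) continues to hold. Assume that it holds
before time $t$, for some run of the machine, and put $\delta_s=S_s-\bar S_s$. A
pulse of gate $g$ with decision time $s$ has $\delta_s=\delta_{s+L}=-2b_g$. Call it
{\em open} if $s<t\le s+L$. We evaluate
\begin{equation}
h_t-\bar h_t=\sum_{j\in A}(w_j^t-\bar w_j^t)\bar S_{t-j}
+\sum_{j\in A}w_j^t\delta_{t-j},
\label{split}
\end{equation}
beginning with the first sum.

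For $j\in A_0$, we have
$w_j^t-\bar w_j^t=\sum_{s<t}(\delta_sE_{s-j}+E_s\delta_{s-j})$. In both terms an
echo cancels its decision, since $E$ changes sign after $L$ steps. The first term
survives only for open pulses. The second survives only for
$t-s-L\le j<t-s$, where $s$ is a decision time. This concerns $O(1)$ pulses and at
most $L$ lags for each. By (\ref{kernel}), these lags contribute
$2n\sum_{\rm open}\delta_sC_{t-s}+O(L)$.

At a link lag, each half of a round changes $w_j-\bar w_j$ by the expression
(\ref{notrace}). Hence $w_j^t-\bar w_j^t=O(1)$ at all times.

At a memory lag the increment of $w_{j_m}-\bar w_{j_m}$ is
\[
\delta_s\delta_{s-j_m}+\bar S_s\delta_{s-j_m}+\delta_s\bar S_{s-j_m}.
\]
The first term is nonzero only if some $Z_\pi$ fires $m$ rounds after the clock,
that is, with the head at cell $m$. Decision and echo together then add
$8b_{X_\pi}b_{Z_\pi}$. By (\ref{b1}), this is $8$ times the change of $u_m$.

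By (\ref{b2}), the other two terms cancel between a gate and its twin within each
half of a round. The second term is pending for only $O(1)$ values of $m$ at a
time. The third is the same for all $m$, and is pending only after a gate has
fired and before its twin has. Thus $w_{j_m}^t=\bar w_{j_m}^t+8u_m+O(1)$, with
$u_m$ the current content of the cell. All memory lags see the same bit
$\bar S_{t-k\rho}$. By (\ref{admissible}) they contribute $\vartheta_t+O(1)$, where
$|\vartheta_t|\le2n$, and $\vartheta_t=0$ at the decision times of the gates $Z_\pi$.

The second sum in (\ref{split}) has $O(1)$ nonzero terms. Those with $j\in A_0$
are $O(L)$. Denote the total of the others by $I_t$; it is $O(\Lambda)$. We have
found
\begin{equation}
h_t=\bar h_t+2n\sum_{\rm open}\delta_sC_{t-s}+I_t+\vartheta_t+O(L).
\label{field}
\end{equation}
For $n_0$ large there are now four cases.

(i) {\em $t$ is not a hole.} The sum over open pulses vanishes by (\ref{C}), and
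(\ref{margin}) gives $S_t=E_t$.

(ii) {\em $t$ is a hole whose position $i$ is not a gate.} Each open pulse
contributes at most $8nQ$, so by (\ref{chooseR}) their total is at most $M/10$.
Hence $-b_ih_t\ge4M/5-o(M)$, and $S_t=b_i$.

(iii) {\em $t$ is the echo time of a gate $g$.} Open pulses of other gates
contribute nothing, because positions differ by even numbers. If $g$ has not
fired in this round, $b_gh_t$ is within $M/5+o(M)$ of $-2M$. If it has, its own
pulse adds $2n(-2b_g)C_L=4Mb_g$ to $h_t$. In both cases the echo repeats the
decision.

(iv) {\em $t$ is the decision time of a gate $g$.} Again the open pulses
contribute nothing. The gate fires exactly if $b_gh_t>0$. By our choice of
positions, $I_t$ contains only the links into $g$ and, if $g=Z_\pi$, the memory lag
with $m=\tau\bmod P$, when this is nonzero. An active link adds $2\Lambda+O(L)$ to
$b_gh_t$, or $-2\Lambda+O(L)$ if it is negated. The memory lag adds
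$-16b_{X_\pi}b_{Z_\pi}u_m+O(L)$.

The errors $O(L)$ total less than $B$, and $\Lambda>33B+2n$. By (\ref{bias}), all
gates other than the two $\dec$ gates therefore compute their Boolean functions.
A $\dec_\theta$ gate with input $0$ does not fire. With input $1$ it has
$|b_gh_t-16(u_m-\theta)|<B$, so its answer is an allowed one. This completes the
induction.

{\em Norm and stability.} From (\ref{omega}) and (\ref{C}),
\[
\sum_{j\in A_0}(\omega_j^t)^2\le\frac n2\sum_{d,d'=1}^L|C_{d-d'}|=O(nL^2).
\]
All other contributions to a weight in $A_0$ are $O(1)$. The link weights have norm
$O(\Lambda)$, and the memory weights have norm $O(B\sqrt n)$. Altogether
$|\vw|=O(Nn^{-1/4}+N/Q)$, which is less than $N/2$.

The weights are explicit rationals with a common denominator $\Delta=O(nQL)$. Add
$1/(2\Delta)$ to $w_1^0$. This affects none of the estimates and ensures
$|h_t|\ge1/(2\Delta)$ for all $t$. A further perturbation of smaller $\ell^1$ norm
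cannot change the output. Proposition \ref{sim} is proved.

\subsection{Long cycles and prediction}

We group the cells into adjacent pairs with contents $(\pm B,\mp B)$. A
{\em transfer} from a cell applies $\dec_{-B}$ to it and, if the answer is $1$,
applies $\inc$ to its partner. Otherwise the transfer fails. To {\em read} a cell,
we apply $\dec_0$ and undo it by $\inc$ if the answer is $1$. These operations
preserve (\ref{admissible}). After a failed transfer the cell is below $-3B/4$
and its partner is above $3B/4$. Reading returns the sign of any cell with
$|u_m|\ge B/4$.

To prove Theorem \ref{long}, choose $P=4D+1$. The tape consists of $D$ blocks,
each containing a digit pair and a label pair. The machine starts at block $d=1$
and repeats the following:
\begin{quote}
Try a transfer from the left cell of digit $d$. If it succeeds, return to block
$1$. If it fails, transfer from the right cell until that fails, read label $d$,
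and go to block $d+1$, or to block $1$ if $d=D$.
\end{quote}
This needs a fixed number of states. By Proposition \ref{sim} the weights are
bounded, so the orbit ends in a cycle.

Suppose that two such periodic outputs agree after a shift by $a$. Both equal $E$
off the holes, so $C_a\ge L-2R>2Q$. By (\ref{Gamma}) and (\ref{C}), this forces
$2L\mid a$. The clock pulses then force $2LP\mid a$. In particular, a period of the
output comprises a whole number of machine steps. The operations of the machine
repeat with this period, and so does the tape, since it is bounded.

Let $v_d$ be the number of times per period that the procedure begins at block
$d$. Clearly $v_1\ge1$. If $v_d\ge1$, the transfer from the left cell must
sometimes fail, since otherwise that cell would decrease forever. Between two
such failures it succeeds at least $B$ times. Every visit to block $d+1$ follows
such a failure, and conversely. Hence $v_d\ge Bv_{d+1}$ for $d<D$, and $v_D\ge B$.
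The cycle length is therefore at least
\begin{equation}
B^D\ge N^{(n-6)/16}.
\end{equation}
Every label is read in each period, and the answer appears in the output at a
fixed time modulo $2LP$. The $2^D$ choices of labels thus give outputs that are not
shifts of one another.

For given $r$, taking $n=\lfloor r/2R\rfloor$ and any allowed $Q$ proves the last
claim of Theorem \ref{long}. Now let $N$ be arbitrary and $C\sqrt N\le r\le N$. By
the prime number theorem for progressions, there is an allowed prime $Q\ge2N/r$
with $Q=O(N/r)$. Put $n=\lfloor N/2L\rfloor$, use the construction with $2Ln$
inputs, and remove the remaining synapses. At most $N/k+2L\le r$ are removed if
$C$ is large. Since $n$ is at least a constant times $r$, and $2Ln\ge N/2$, the
theorem follows.

For Theorem \ref{pspace}, note that each weight changes by at most $t$ in $t$
steps. Direct simulation therefore needs only polynomial space.

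For hardness, fix a halting Turing machine that works in linear space on a binary
tape and decides a PSPACE-complete language. Such a machine exists by padding
\cite{GJ}. Represent each bit by the sign of the left cell of a pair. It is read
as above, and written by transferring until failure. On acceptance, the counter
machine moves to cell $1$ and stays there in a special state $s_*$.

Choose $n$ proportional to the tape length, and $Q$ of order $(2Rn)^{1/\delta}$ and
large enough that $2Rn\le N^\delta$. (We may assume $\delta<1$.) Then $N$ is
polynomial in $n$, and the computation ends within $\nu=2^{O(n)}B$ steps. The input
is accepted exactly if $H_{s_*}$ fires in round $\nu P+1$. By (\ref{output}), one
output bit decides this.

\section{The Fully Connected Generator}
\label{full}

Let $A=\{1,\dots,N\}$. On a cycle of length $l$ the periodic autocorrelations at
lags $1,\dots,N$ vanish. As observed in Ref.~\cite{MKEK}, this implies $l>N$, and
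$l\le2N+1$ would give a circulant Hadamard matrix of order $l$. A recent preprint
\cite{OAI} proves that such matrices have order $1$ or $4$. Hence $l\ge2N+2$ for
$N\ge4$. The carrier of Section \ref{carrier} shows that this bound is attained,
and that cycles alone contain as many states as Eq.~(\ref{volume}) allows.

\begin{theorem}
If $N$ is a sufficiently large odd prime power, the fully connected CBG has a
cycle of length $2N+2$ with $|\vw|=(1+o(1))N/\sqrt{12}$. Its lattice of weights
contains $N^{N/2}e^{-O(N)}$ different cycles with the same output and with
$|\vw|\le N/2$.
\end{theorem}

Put $q=N$, $L=q+1$ and $E=c$. Let $\epsilon$ be the indicator of the multiples of
$L$. Then $S=c+\epsilon$ has minimal period $2L$. It is a known almost perfect
sequence \cite{Wolf,PB}. As before, the weights $w_j^t=\omega_j^t+\xi_j^t$ of
Eq.~(\ref{omega}) obey the Hebb rule along $S$. It remains to check the signs of
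the fields.

We use Weil's bound in the following form \cite{Katz}. Let $x$ generate an \'etale
$\F_q$-algebra of dimension $d$, and let $\psi$ be a nontrivial character of its
units, extended by zero. Then $|\sum_{u\in\F_q}\psi(x+u)|\le(d-1)\sqrt q$.

For $L\nmid j$, the Fourier sums of the sequence $c_sc_{s-j}$ are
\[
\sum_{u\in\F_q}\chi\big(\lambda(\alpha^{1-j})+u\lambda(\alpha^{-j})\big)\,\Psi(\alpha+u),
\]
where $\chi$ is the quadratic character and $\Psi$ is a character of
$\F_{q^2}^*/\F_q^*$. Applied to $\F_q\times\F_{q^2}$, the bound gives $2\sqrt q$.
By completion, sums of $c_sc_{s-j}$ and of $(-1)^sc_sc_{s-j}$ over at most $L$
consecutive terms are $O(\sqrt q\log q)$. So is $\omega_j^t$, by partial summation.
By (\ref{mirror}), so are such sums of $c_jc_{t-j}$ over $j$; for $L\mid t$ these
simply alternate.

Now use $\sum_{j=1}^qc_{s-j}c_{t-j}=C_{t-s}-c_sc_t$, where $C_L=-q$ and $C_d=0$ for
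$0<d<L$. Summed against $c_{t-j}$, the vector $\omega$ gives $-qc_t/2+O(1)$, and
the first half of $\xi$ gives $-q\epsilon_t/2$. The second half of $\xi$ is
$\pm c_j/2$, with at most one change of sign, and gives $O(\sqrt q\log q)$. The
input $\epsilon_{t-j}$ picks out at most one weight. Therefore
\begin{equation}
h_t=-\frac N2S_t+O(\sqrt N\log N),
\label{wolf}
\end{equation}
and $S$ is a cycle. The same identity gives $\sum_j(\omega_j^t)^2=(1+o(1))N^2/12$,
while $|\xi_j^t|\le1$. This yields the norm.

Finally, consider the at least $(\sqrt N/10)^N$ integer vectors $\mathbf u$ with
$|u_j|\le\sqrt N/10$. Let $\mathbf x_t=(S_{t-1},\dots,S_{t-N})$. Since the
autocorrelations vanish,
$\sum_{t\bmod2L}(\mathbf u\cdot\mathbf x_t)^2=2L|\mathbf u|^2$. The integer vector
$(\lfloor4\,\mathbf u\cdot\mathbf x_t/N\rfloor)_{t\bmod2L}$ thus has $\ell^1$ norm
$O(N)$ and takes $e^{O(N)}$ values.

Take the most frequent value, and subtract one vector with this value from all
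the others. We obtain $N^{N/2}e^{-O(N)}$ integer vectors with
$|\mathbf u\cdot\mathbf x_t|<N/4$ for all $t$ and $|\mathbf u|\le N/5$. By
(\ref{wolf}), adding any of them to the weights preserves the output. Each cycle
contains only $2N+2$ states, so the theorem follows.

\section{Summary}

A Confused Bit Generator with a few synapses removed can compute indefinitely,
although all its remaining weights learn at the same rate. A periodic carrier
keeps most weights bounded. Gates obeying Eq.~(\ref{linear}) leave no lasting
trace in the weights that implement them, and the Hebb rule itself writes to a
memory of counters.

Since a counter has a range polynomial in $N$, removing $r$ synapses gives cycles
of length $N^{cr}$ in the range of Theorem \ref{long}. For suitable initial
conditions, and with a vanishing fraction of synapses missing, learning thus
produces longer cycles than any fixed rule on $N$ bits. It also makes long-term
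prediction PSPACE-complete.

For the fully connected generator we have found the shortest cycles when $N$ is a
large odd prime power. The dilution cannot simply be dropped from our construction
of long cycles, because the carrier has nonzero autocorrelation at many of the
removed lags. Whether the fully connected generator has exponentially long cycles
for large $N$, and whether random initial conditions reach them, remains unproved.

\end{document}
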